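# The Last-Iterate Accuracy of Interior-Point and Descent Algorithms with Noisy Function and Derivative Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for nonconvex optimization with bounded noise are known to visit nearly stationary points. The question studied here is whether they stay near stationarity. For the interior-point algorithm of Curtis, Dezfulian, and Wächter, the worst-case limit superior of the stationarity residual is determined up to constant factors. The answer depends on the noise level $\delta$, the number of variables $n\ge2$, and the number $p\ge2$ of bounded derivatives. If $p<n$, arbitrarily small noise can sustain a cycle on which the residual returns to a fixed positive value. If $p=n$, the residual decays like a power of $1/\log(1/\delta)$. If $p>n$, it is of order $\delta^{2(p-n)/(3(p-1))}$, and for polynomial problems it is of order $\delta^{2/3}$. The upper bounds hold for a general class of descent methods and improve the known bounds on the asymptotic bias of gradient search. The case $p=n$ rests on a sharp quantitative Morse–Sard theorem at the critical smoothness.

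## 1 Introduction

When functions and derivatives come from a simulation, their errors may be bounded but impossible to reduce or average out. A successful response has been to keep a classical algorithm and relax its step acceptance test by a multiple of the noise level. This has been done for line-search [2], trust-region [13], sequential quadratic programming [10, 11], and interior-point [4, 6] methods.

Such methods are commonly said to converge to a neighborhood of stationarity, but for nonconvex problems the theorems say less. Curtis, Dezfulian, and Wächter [4] prove that *some* iterate of their interior-point algorithm has a stationarity measure below a threshold. Other analyses show that a critical region is visited infinitely often, or that the iterates remain in a level set [6, 10, 11, 13]. The iterates are known to stay near a solution under strong convexity [2] or local nondegeneracy [6]. Yet it is often the last iterate that is used. The experiments in [4], for example, switch off the termination tests and measure the final iterates. Since a relaxed test permits a small increase of the merit function in every iteration, it is not clear that those iterates must be any good.

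The closest results concern unconstrained gradient search with a bias of size $\delta$. Tadić and Doucet [14] bound the limit superior of the gradient norm by $O(\delta^{(p-n)/(2(p-1))})$ for functions of $n$ variables with $p>n$ derivatives, and by $O(\delta^{1/2})$ for analytic functions. Bolte, Le, Moulines, and Pauwels [3] obtain bounds with problem-dependent exponents for semialgebraic functions. At low smoothness, Whitney [15] constructed a function that is not constant on a connected set of critical points, and Hurley [7] showed that gradient flows can have chain-recurrent points that are not critical. To our knowledge, neither the correct exponents nor any rate for $p=n$ was known, even without constraints.

### 1.1 Contributions

Let $R_k$ be the noiseless stationarity residual at the $k$th iterate of the algorithm in [4]. For every $n\ge2$, we prove matching upper and lower bounds on the worst-case value of $\limsup_k R_k$ (Theorems 2 and 3).

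| Problem functions | Worst-case order of $\limsup_k R_k$ | Bound in [14] for gradient search |
|---|---|---|
| $2\le p<n$ derivatives | $1$ | none |
| $p=n=2$ | $1/\log(1/\delta)$ | none |
| $p=n\ge3$ | $(\log(1/\delta))^{-2n/3}$ | none |
| $p>n$ | $\delta^{\frac23\cdot\frac{p-n}{p-1}}$ | $\delta^{\frac12\cdot\frac{p-n}{p-1}}$ |
| polynomials of a fixed degree $\ge3$ | $\delta^{2/3}$ | $\delta^{1/2}$ |

The usual assumption of Lipschitz gradients is the case $p=2$. Under that assumption, convergence to a neighborhood that shrinks with the noise fails as soon as there are three variables.

As in [14], we bound the height that the merit function can climb by the measure of a set of nearly critical values. For $p>n$, we estimate this measure by the method of Yomdin [16]. The new ingredients are the following.

- A descent method whose merit values oscillate by $h$ has residuals of order at most $h^{2/3}$, up to the noise level, if the Hessian is Lipschitz (Lemma 4.5). The standard argument gives $h^{1/2}$.
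- For $p=n$, the values taken where the gradient norm is at most $t$ have measure $O((\log(1/t))^{-n})$, and this order is attained (Theorem 1). This quantifies the theorem of Bates [1] that the critical values have measure zero.
- A single construction produces periodic runs that attain the bounds for all $n$ and $p$.

Our results are worst-case statements in the bounded-noise model, and they concern the last iterate rather than the best one. As in [4], the barrier parameter is fixed, and our constants depend on it. Appendix B shows that this matters: when bound constraints are handled by projection, the sharp exponent is $1/2$ instead of $2/3$.

### 1.2 Notation

Norms are Euclidean. The $i$th component of $x$ is $x^{(i)}$, the $i$th unit vector is $e_i$, the vector of ones is $e$, and $S=\operatorname{diag}(s)$. The Lebesgue measure of a set $Y$ is $|Y|$.

For an integer $p\ge2$, the class $\mathcal C^p$ consists of the functions whose derivatives of order $p-1$ exist and are Lipschitz. We write $\|F\|_{\mathcal C^p}$ for the least common bound on this Lipschitz constant and on the derivatives of orders $0,\dots,p-1$. For $t\in(0,\frac12]$, let

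$$
\Psi(t):=\begin{cases}1&\text{if }p<n,\\ (\log(1/t))^{-n}&\text{if }p=n,\\ t^{(p-n)/(p-1)}&\text{if }p>n,\end{cases}
\qquad
\gamma:=\begin{cases}1/2&\text{if }p=2,\\ 2/3&\text{if }p\ge3.\end{cases}
$$

We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Constants may depend on the dimensions, on $p$, on the constants in our assumptions, and on the algorithm parameters. They never depend on the noise level, the oracle, the starting point, or the iteration index.

### 1.3 Outline

Sections 2 and 3 state the problem and the algorithm. Section 4 proves the upper bounds, Section 5 proves the lower bounds, and Section 6 concludes. The appendices treat biased stochastic gradient search and gradient projection.

## 2 Problem Description

Consider minimizing $\bar f_0(x)$ subject to $\bar c_I(x)\le0$, where $\bar f_0:\mathbb R^n\to\mathbb R$ and $\bar c_I:\mathbb R^n\to\mathbb R^q$. Following [4], a bar marks a noiseless quantity. For a fixed $\mu>0$, the barrier subproblem is

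$$
\min_{x,\ s>0}\ \bar f_0(x)-\mu\sum_{i=1}^q\log s^{(i)}\quad\text{s.t.}\quad \bar c_I(x)+s=0. \tag{1}
$$

Let $\bar g_0$ be the gradient of $\bar f_0$ and $\bar J_I$ the Jacobian of $\bar c_I$.

**Assumption 2.1.** *All evaluation points lie in a closed cube $\mathcal X$, over which $\bar f_0$ and the components of $\bar c_I$ have $\mathcal C^p$ norm at most $L$. For some $\delta\in(0,\frac12]$, the oracle returns values of functions $f_0,c_I,g_0,J_I$ that satisfy, on $\mathcal X$,*

$$
|f_0-\bar f_0|\le\delta^2,\quad \|c_I-\bar c_I\|\le\delta^2,\quad \|g_0-\bar g_0\|\le\delta,\quad \|J_I-\bar J_I\|\le\delta .
$$

This relation between the noise levels is the one produced by forward differences, and it is the one used in the experiments of [4]. Other noise levels are covered by running the algorithm with a $\delta$ large enough that all four inequalities hold.

## 3 Algorithm Description, Fixed Barrier Parameter

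We recall the algorithm of [4], which builds on [5]. At $z_k=(x_k,s_k)$ with $s_k>0$, it uses

$$
g_k=\begin{bmatrix}g_0(x_k)\\-\mu e\end{bmatrix},\qquad c_k=c_I(x_k)+s_k,\qquad J_k=\begin{bmatrix}J_I(x_k)&S_k\end{bmatrix},
$$

and the merit function

$$
\phi(z,\tau)=\tau\Big(f_0(x)-\mu\sum_{i}\log s^{(i)}\Big)+\|c_I(x)+s\| .
$$

The original stops at an exactly stationary point of the noisy data. We study runs in which this does not happen, so we omit those tests.

**Algorithm 1.** Choose $\tau_{-1},\omega,\zeta>0$, choose $\sigma,\delta_\tau,\eta_s,\eta_\phi\in(0,1)$, and choose $z_0$ with $s_0>0$ and $c_0\ge0$. For $k=0,1,\dots$:

1. Let $v_k$ minimize $\|c_k+J_kv\|$ over $v\in\operatorname{range}(J_k^T)$ with $\|v\|\le\omega\|J_k^Tc_k\|$. Set $r_k:=\|c_k\|-\|c_k+J_kv_k\|$.
2. For a symmetric matrix $W_k$, compute $d_k=(d_k^x,d_k^s)=v_k+u_k$ and $y_{k+1}$ from
$$W_kd_k+J_k^Ty_{k+1}=-g_k,\qquad J_ku_k=0. \tag{2}$$
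3. Let $\tau_k^{\rm trial}:=(1-\sigma)r_k/(g_k^Td_k+\frac12u_k^TW_ku_k)$ if the denominator is positive, and $\infty$ otherwise. If $\tau_{k-1}\le\tau_k^{\rm trial}$, set $\tau_k:=\tau_{k-1}$. Otherwise, set $\tau_k:=\min\{(1-\delta_\tau)\tau_{k-1},\tau_k^{\rm trial}\}$.
4. Set $\Delta m_k:=-\tau_kg_k^Td_k+r_k$ and $\hat d_k:=(d_k^x,S_kd_k^s)$. Let $\alpha_k^{\max}$ be the largest $\alpha\le1$ with $\alpha d_k^s\ge-\eta_se$.
5. Starting from $\alpha_k^{\max}$, halve $\alpha_k$ until
$$\phi(z_k+\alpha_k\hat d_k,\tau_k)\le\phi(z_k,\tau_k)-\eta_\phi\alpha_k\Delta m_k+(2+\zeta)(\tau_k+1)\delta^2. \tag{3}$$
6. Set $x_{k+1}:=x_k+\alpha_kd_k^x$ and $s_{k+1}:=\max\{s_k+\alpha_kS_kd_k^s,\,-c_I(x_{k+1})\}$.

The maximum in Step 6 only raises slacks and sets constraint residuals to zero, so it does not increase the merit function. We measure stationarity for (1) by the noiseless residual

$$
R_k:=\|\bar g_k+\bar J_k^Ty_{k+1}\|+\|\bar c_k\| .
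$$

## 4 Analysis of Algorithm 1

### 4.1 Discussion of Aims of Convergence Analysis

The merit function can increase only at nearly stationary points, and it decreases substantially when the residual is large. Large residuals can therefore recur only if the algorithm regains the lost height by many small steps through nearly stationary points. We need to know how much height can be regained, and how large the residual can become on the way down. Both questions can be posed for a general class of sequences.

**Definition 4.1.** Let $F\in\mathcal C^p(\mathcal X)$, let $\Omega\subseteq\mathcal X$ be closed, and let $A\ge1$. A sequence $(x_k,\phi_k,\chi_k)\in\mathcal X\times\mathbb R\times[0,\infty)$ is a *$\delta$-descent sequence* for $(F,\Omega)$ if $\{\phi_k\}$ is bounded below and, for all large $k$,

- **(D1)** $\phi_{k+1}\le\phi_k-\chi_k^2/A+A\delta^2$;
- **(D2)** $\|x_{k+1}-x_k\|\le A\chi_k$;
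- **(D3)** if $\chi_k\le1/A$, then $x_k\in\Omega$, $\|\nabla F(x_k)\|\le A\chi_k$, and $|\phi_k-F(x_k)|\le A\chi_k^2$.

In statements about such an $F$, constants may depend on $A$ and on a bound for $\|F\|_{\mathcal C^p}$.

### 4.2 Assumptions and the Descent Property

**Assumption 4.1.** *There is $\kappa\ge1$ such that, for all $k$, one has $\|W_k\|\le\kappa$, $u^TW_ku\ge\|u\|^2/\kappa$ for all $u\in\operatorname{null}(J_k)$, $\|s_k\|\le\kappa$, and $\sigma_{\min}(J_k)\ge1/\kappa$.*

These conditions are taken from [4]. We impose the last one from the first iteration so that the constants are uniform over runs. The next proof follows the usual estimates for this type of algorithm [4, 5].

**Lemma 4.1.** *Suppose Assumptions 2.1 and 4.1 hold. Then $\tau_k$ eventually equals some $\tau\asymp1$. Define*

$$
\phi_k:=\phi(z_k,\tau)/\tau,\qquad \chi_k:=(\|u_k\|^2+\|c_k\|+\delta^2)^{1/2}.
$$

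*Then $R_k\lesssim\chi_k\lesssim1$, and $(x_k,\phi_k,\chi_k)$ is a $\delta$-descent sequence with $A\lesssim1$. Here $\Omega=\{x\in\mathcal X:\bar c_I(x)\le-\underline s\,e\}$ for a constant $\underline s>0$, $\|F\|_{\mathcal C^p}\lesssim1$, and $F=\bar f_0-\mu\sum_i\log(-\bar c_I^{(i)})$ near $\Omega$.*

*Proof.* The quantities $g_k$, $c_k$, and $J_k$ are bounded. The point $-\min\{\omega,\|J_k\|^{-2}\}J_k^Tc_k$ is feasible in Step 1, so the bound on $\sigma_{\min}(J_k)$ gives $r_k\gtrsim\|c_k\|$. Also $\|v_k\|\lesssim\|c_k\|$. By (2), $u_k^TW_ku_k=-u_k^T(g_k+W_kv_k)$. Hence $u_k$, $d_k$, and $y_{k+1}$ are bounded, and

$$
g_k^Td_k+\tfrac12u_k^TW_ku_k=g_k^Tv_k-u_k^TW_kv_k-\tfrac12u_k^TW_ku_k\lesssim\|c_k\| .
$$

Thus $\tau_k^{\rm trial}\gtrsim1$. Each change of $\tau_k$ reduces it by at least a fixed factor, so $\tau_k$ is eventually constant and $\tau_k\asymp1$. Since $\tau_k\le\tau_k^{\rm trial}$,

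$$
\Delta m_k\ge\tfrac12\tau_ku_k^TW_ku_k+\sigma r_k\gtrsim\|u_k\|^2+\|c_k\|\gtrsim\|d_k\|^2. \tag{4}
$$

The last inequality gives (D2). Together with (2), it also gives $R_k\lesssim\chi_k$.

Next, $\alpha_k^{\max}\gtrsim1$ because $d_k$ is bounded. Let $\alpha\le\alpha_k^{\max}$. Apply Taylor's theorem to the noiseless merit function, using convexity of the norm and $|\log(1+\xi)-\xi|\le\xi^2/(1-\eta_s)$ for $\xi\ge-\eta_s$. Passing to noisy quantities gives

$$
\phi(z_k+\alpha\hat d_k,\tau_k)-\phi(z_k,\tau_k)\le2(\tau_k+1)\delta^2-\alpha\Delta m_k+C\alpha\big(\delta\|d_k\|+\delta^2+\alpha\|d_k\|^2\big).
$$

By (4) and Young's inequality, the last term is at most $\alpha(1-\eta_\phi)\Delta m_k+\zeta\delta^2$ whenever $\alpha$ is below a positive constant. Therefore $\alpha_k\gtrsim1$, and (D1) follows from (3) and (4). The sequence $\{\phi_k\}$ is bounded below because the slacks are bounded.

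Finally, the second block of the first equation in (2) gives $\|S_ky_{k+1}-\mu e\|\lesssim\chi_k$. Since $y_{k+1}$ is bounded, there is a constant $\underline s>0$ such that $s_k\ge2\underline s\,e$ whenever $\chi_k$ is below a suitable constant. Moreover, $\|\bar c_I(x_k)+s_k\|\le\chi_k^2$. For small $\chi_k$, it follows that $x_k\in\Omega$ and

$$
\big|y_{k+1}^{(i)}+\mu/\bar c_I^{(i)}(x_k)\big|\lesssim\chi_k\quad\text{for all }i.
$$

Define $F$ by the stated formula, with $\log$ replaced by a smooth function on $\mathbb R$ that agrees with it on $[\underline s/2,\infty)$. The first block of (2) now gives $\|\nabla F(x_k)\|\lesssim\chi_k$. The bound on $\bar c_I(x_k)+s_k$ gives $|\phi_k-F(x_k)|\lesssim\chi_k^2$. This proves (D3). ∎

### 4.3 Nearly Critical Values

For $t>0$ and $Q\subseteq\mathcal X$, define

$$
Z_t:=\{x\in\Omega:\|\nabla F(x)\|\le t\},\qquad \nu(Q):=\big|F(Z_t\cap Q)+[-t^2,t^2]\big|,\qquad V(t):=\nu(\mathcal X).
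$$

The set function $\nu$ is subadditive. We use the following known fact; see [16] and [17, Chapter 4].

**Lemma 4.2.** *Let a subset of a cube of side $r$ in $\mathbb R^n$ be defined by at most $d$ polynomial inequalities of degree at most $d$. Then it has at most $C(n,d)$ connected components, and any two points of one component are joined within it by a curve of length at most $C(n,d)\,r$.*

The next lemma collects standard consequences. Parts (a) and (b) are Yomdin's argument [16].

**Lemma 4.3.** *Let $F\in\mathcal C^p(\mathcal X)$ and $t\in(0,\frac12]$.*

*(a) If $Q\subseteq\mathcal X$ is a cube of side $r\le1$ and $t\le r^{p-1}$, then $\nu(Q)\lesssim r^p$.*

*(b) If $p\ne n$, then $V(t)\lesssim\Psi(t)$.*

*(c) Let $(F,\Omega)$ be as in Lemma 4.1. If the problem functions are polynomials, then $V(t)\lesssim t$, with a constant that also depends on their degree. If they are analytic near $\mathcal X$, then $V(t)=o(t)$ as $t\to0$.*

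*Proof.* (a) Let $P$ be the Taylor polynomial of $F$ of degree $p-1$ at the center of $Q$. On $Q$, one has $|F-P|\lesssim r^p$ and $\|\nabla F-\nabla P\|\lesssim r^{p-1}$. Hence $Z_t\cap Q\subseteq\{x\in Q:\|\nabla P(x)\|\le Cr^{p-1}\}$. By Lemma 4.2, $F(Z_t\cap Q)$ is covered by a bounded number of intervals of length $\lesssim r^p$. Also $t^2\le r^p$.

(b) The case $p<n$ is trivial. For $p>n$ and small $t$, sum (a) over a partition of $\mathcal X$ into cubes of side $r\asymp t^{1/(p-1)}$.

(c) For polynomial data, $\nabla F$ is rational on $\Omega$, so Lemma 4.2 applies to $Z_t$ itself. For analytic data, the Łojasiewicz inequality states that each critical point $x^*\in\Omega$ has a neighborhood on which $|F-F(x^*)|^\vartheta\le C\|\nabla F\|$ for some $\vartheta\in(0,1)$. Finitely many of these neighborhoods cover $Z_t$ for all small $t$. Thus $F(Z_t)$ lies within $o(t)$ of a fixed finite set. ∎

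For $p=n$, summing (a) gives a constant at every scale. The following proof exploits all scales together.

**Theorem 1.** *If $p=n\ge2$ and $F\in\mathcal C^n(\mathcal X)$, then $V(t)\lesssim(\log(1/t))^{-n}$ for all $t\in(0,\frac12]$.*

*Proof.* We may assume that $\Omega=\mathcal X=[0,1]^n$ and that $t$ is small. A cube of *level* $j$ is a closed dyadic subcube of side $2^{-j}$. Let $j_*$ be the largest integer such that $\rho:=2^{-j_*}$ satisfies $\rho^{n-1}\ge t$. For $0\le N\le j_*$, set

$$
\beta(N):=\max\{\nu(Q)/|Q|:\ Q\text{ has level }j_*-N\}.
$$

Lemma 4.3(a) gives $\beta(N)\lesssim1$. With $\theta:=2^{-n}/6$, we shall prove

$$
\beta(N)\le CN^{-n}+3\theta\,\beta(N/2) \tag{5}
$$

for every power of two $N\le j_*$ that exceeds a constant. This implies $N^n\beta(N)\le C+\frac12(N/2)^n\beta(N/2)$, so $\beta(N)\lesssim N^{-n}$. Subadditivity gives $V(t)\le\beta(N)$, and the largest admissible $N$ then proves the theorem.

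*Step 1: full and porous cubes.* Fix a large integer $b=b(n)$. Call a cube of level at most $j_*$ *full* if each of its subcubes $b$ levels down meets $Z_t$. Call it *porous* if it meets $Z_t$ but is not full. Every child of a full cube meets $Z_t$.

If $Q$ is full and has side $r$, then

$$
\|\nabla F\|\lesssim r^{n-1}\quad\text{on }Q. \tag{6}
$$

Indeed, on $Q$ the map $\nabla F$ is within $Cr^{n-1}$ of a polynomial map $P$ of degree at most $n-2$. By equivalence of norms on polynomials, $P$ has Lipschitz constant at most $C_nr^{-1}\max_Q\|P\|$ on $Q$. Every point of $Q$ is within $\sqrt n\,2^{-b}r$ of $Z_t\cap Q$. Hence

$$
\max_Q\|P\|\le t+Cr^{n-1}+C_n\sqrt n\,2^{-b}\max_Q\|P\|,
$$

and (6) follows once $C_n\sqrt n\,2^{-b}\le\frac12$.

A porous cube contains a maximal dyadic cube disjoint from $Z_t$ at most $b$ levels down. Such maximal cubes have disjoint interiors, and each arises in this way from at most $b$ porous cubes. Therefore, for any dyadic cube $Q_0$,

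$$
\sum_{Q'\subseteq Q_0,\ Q'\text{ porous}}|Q'|\le b\,2^{bn}|Q_0|. \tag{7}
$$

*Step 2: choice of a level.* Fix $Q_0$ of level $j_*-N$ and set $C_1:=12b\,2^{bn}$. Let $i_0$ be the largest integer with $2^{i_0}\le\theta^2N/(nC_1)$. For $N$ above a constant, $i_0\ge0$ and $2^{i_0}\asymp N$.

For a dyadic cube $Q$, let $U_i(Q)$ be the union of its porous subcubes $i$ levels down. Define

$$
\pi_i(Q):=|U_i(Q)|/|Q|,\qquad w(Q):=\sum_{i\ge0}2^{-|i-i_0|}\pi_i(Q).
$$

By (7), the sum of $|Q|\,w(Q)$ over all dyadic $Q\subseteq Q_0$ is at most $3b\,2^{bn}|Q_0|$. So there is a level $j\in[j_*-N,\ j_*-3N/4]$ whose cubes contribute at most $C_1|Q_0|/N$ to this sum. Call a level-$j$ subcube $Q$ of $Q_0$ *good* if $w(Q)\le C_1/(\theta N)$. The subcubes that are not good have total volume at most $\theta|Q_0|$.

*Step 3: $F$ is nearly constant on most of a good cube.* Let $Q$ be a good cube that meets $Z_t$, and let $r=2^{-j}$. Choose $x$ and $y$ independently and uniformly in $Q$, and join them by changing one coordinate at a time. Each of the $n$ legs of this path lies on a uniformly distributed axis-parallel chord of $Q$.

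The set $U_i(Q)$ consists of $2^{in}\pi_i(Q)$ cubes, and a chord meets each of them with probability $2^{-i(n-1)}$. Thus the path meets $\bigcup_{i\le i_0}U_i(Q)$ with probability at most

$$
n\sum_{i\le i_0}2^i\pi_i(Q)\le n2^{i_0}w(Q)\le\theta .
$$

In particular $\pi_0(Q)\ne1$, so $Q$ is full.

Consider a point of $Q$ outside this union, and follow a nested sequence of dyadic cubes containing it. Either all of them are full down to level $j_*$, or the first one that is not full is porous, lies more than $i_0$ levels down, and has a full parent. By (6), at this point,

$$
\|\nabla F\|\lesssim G:=\rho^{n-1}+\sum_{i>i_0}(2^{-i}r)^{n-1}\mathbf 1_{U_i(Q)} .
$$

The expected integral of $G$ along the path is at most $nr$ times its mean over $Q$. Since $n\ge2$ and $\rho\le2^{-3N/4}r$, this is at most

$$
nr\rho^{n-1}+nr^n2^{-i_0(n-1)}w(Q)\lesssim r^nN^{-n}.
$$

By Markov's inequality, $|F(x)-F(y)|\le Cr^nN^{-n}$ with probability at least $1-2\theta$. Fixing a suitable $x$, we obtain a set $Y\subseteq Q$ with $|Y|\ge(1-2\theta)|Q|$ on which $F$ varies by $\lesssim r^nN^{-n}$.

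*Step 4: the recursion.* Divide $Q$ into cubes of level $j_*-N/2$. These have side at most $2^{-N/4}r$, so by (6) for $Q$, the function $F$ varies on each of them by $\lesssim r^n2^{-N/4}\lesssim r^nN^{-n}$. Hence all those that meet $Y$ are mapped into one interval of length $\lesssim r^nN^{-n}$. The others have total volume at most $2\theta|Q|$. Since $t^2\le\rho^n\lesssim r^nN^{-n}$, we obtain

$$
\nu(Q)\le CN^{-n}|Q|+2\theta\,\beta(N/2)|Q| .
$$

Good cubes that miss $Z_t$ contribute nothing. The cubes that are not good contribute at most $\theta\beta(N/2)|Q_0|$ in total. Summing proves (5). ∎

### 4.4 Convergence Analysis

For a $\delta$-descent sequence, write

$$
h:=\limsup_k\phi_k-\liminf_k\phi_k,\qquad \chi_*:=\limsup_k\chi_k .
$$

The first lemma is the analogue for descent sequences of an estimate in [14].

**Lemma 4.4.** *If $\delta\le A^{-2}$, then $h\le V(2A^2\delta)$ and $\chi_*^2\le Ah+A^2\delta^2$.*

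*Proof.* Let $t:=2A^2\delta$. If $k$ is large and $\phi_{k+1}>\phi_k$, then (D1) gives $\chi_k\le A\delta$ and $\phi_{k+1}-\phi_k\le A\delta^2$. By (D3),

$$
[\phi_k,\phi_{k+1}]\subseteq F(Z_t)+[-t^2,t^2].
$$

In particular, $\{\phi_k\}$ is bounded above. Every number strictly between its lower and upper limits is crossed upward infinitely often, so $h\le V(t)$. The second claim follows from (D1). ∎

We now improve $h^{1/2}$ to $h^{2/3}$. If the residual rises far above $h^{2/3}$ and falls again, it must do so along a path so short that $F$ is effectively quadratic. We show that each order of magnitude in such an excursion requires a different eigenvalue of the Hessian.

**Lemma 4.5.** *If $p\ge3$ and $\delta\le A^{-2}$, then $\chi_*\lesssim h^{2/3}+\delta$.*

*Proof.* Let $M$ be a Lipschitz constant of $\nabla^2F$. Set

$$
h':=h+\delta^2,\qquad \theta:=\frac1{84A^4},\qquad I:=2n+2,\qquad t_i:=\theta^i\min\Big\{\frac{\chi_*}2,\frac1A\Big\}.
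$$

We show that the inequalities

$$
t_I\ge2A\delta\quad\text{and}\quad t_I^3\ge16A^4Mh'^2 \tag{8}
$$

cannot both hold. This gives $t_0\lesssim h^{2/3}+\delta$, which is the claim if $t_0=\chi_*/2$. If $t_0=1/A$, it gives $h^{2/3}+\delta\gtrsim1$, and the claim follows from Lemma 4.4.

Suppose (8) holds. For large $k$ with $\chi_k>t_I$, (D1) gives

$$
\phi_k-\phi_{k+1}\ge\chi_k^2/(2A). \tag{9}
$$

Hence $\chi_k\le t_I$ infinitely often. After discarding finitely many terms, we may assume that (D1)–(D3) always hold, that all $\phi_k$ lie in an interval of length $h'$, and that $\chi_0\le t_I$. Choose $k_*$ with $\chi_{k_*}>t_0$.

*Step 1: nested windows.* For $0\le i\le I$, let $a_i<k_*<b_i$ be the nearest indices on either side of $k_*$ with $\chi_k\le t_i$. Define

$$
D_i:=\phi_{a_i+1}-\phi_{b_i},\qquad \ell_i:=\sum_{k=a_i}^{b_i-1}\|x_{k+1}-x_k\|,\qquad \lambda_i:=t_i^2/D_i .
$$

The windows $[a_i,b_i]$ grow with $i$, so $\ell_i$ is nondecreasing. By (9), $D_i$ is nondecreasing and $t_i^2/(2A)\le D_i\le h'$. Thus

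$$
\lambda_0\le2A,\qquad \lambda_{i+1}\le\theta^2\lambda_i. \tag{10}
$$

By (D2) and (9),

$$
\ell_i\le At_i+\frac A{t_i}\sum_{a_i<k<b_i}\chi_k^2\le\frac{4A^2D_i}{t_i}. \tag{11}
$$

With (8), this gives $M\ell_i^2\le M\ell_I^2\le t_I$. Let $P$ be the quadratic Taylor polynomial of $F$ at $x_{k_*}$, and let $B$ be its Hessian. At every iterate in window $i$,

$$
\|\nabla F-\nabla P\|\le t_I,\qquad |F-P|\le\tfrac12t_I\ell_i. \tag{12}
$$

By (D3) and (12), $\|\nabla P\|\le2At_i$ at both endpoints of window $i$.

*Step 2: each window requires an eigenvalue.* Fix $1\le i<I$. Let $\Pi$ be the orthogonal projector onto the span of the eigenvectors of $B$ whose eigenvalues have modulus at most $\lambda_{i+1}$. Let $\Lambda$ be the smallest modulus of the remaining eigenvalues, with $\Lambda=\infty$ if there are none. Throughout window $i+1$, comparison with an endpoint and (11) give

$$
\|\Pi\nabla P\|\le2At_{i+1}+\lambda_{i+1}\ell_{i+1}\le6A^2t_{i+1}.
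$$

Write $x=x_{a_i}$ and $x'=x_{b_i}$. Since $\|B(x-x')\|\le4At_i$, the component of $x-x'$ orthogonal to the range of $\Pi$ has norm at most $4At_i/\Lambda$. As $P$ is quadratic,

$$
P(x)-P(x')=\tfrac12\big(\nabla P(x)+\nabla P(x')\big)^T(x-x')\le6A^2t_{i+1}\ell_i+\frac{8A^2t_i^2}\Lambda .
$$

By (D1) and (D3), $D_i\le3At_i^2+F(x)-F(x')$. Using (12) and then (11), we obtain

$$
D_i\le3At_i^2+7A^2t_{i+1}\ell_i+\frac{8A^2t_i^2}\Lambda\le\Big(3A\lambda_i+28A^4\theta+\frac{8A^2\lambda_i}\Lambda\Big)D_i .
$$

Here $28A^4\theta=\frac13$, and $3A\lambda_i\le6A^2\theta^2\le\frac13$ by (10). Therefore $\Lambda\le24A^2\lambda_i\le\lambda_{i-1}$. That is, $B$ has an eigenvalue with modulus in $(\lambda_{i+1},\lambda_{i-1}]$.

For $i=1,3,\dots,2n+1$, these are $n+1$ disjoint intervals. Since $B$ has only $n$ eigenvalues, this is a contradiction. ∎

We can now state the main upper bound.

**Theorem 2.** *Suppose Assumptions 2.1 and 4.1 hold. Then every infinite run of Algorithm 1 satisfies*

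$$
\limsup_{k\to\infty}R_k\lesssim\Psi(\delta)^\gamma .
$$

*If the problem functions are polynomials, then $\limsup_kR_k\lesssim\delta^{2/3}$, with a constant that also depends on their degree. For a fixed problem whose functions are analytic near $\mathcal X$, one has $\limsup_kR_k=o(\delta^{2/3})$ as $\delta\to0$.*

*Proof.* Apply Lemma 4.1. Since $R_k\lesssim1$, we may assume that $\delta$ is small. Lemma 4.4, Lemma 4.3(b), and Theorem 1 give $h\lesssim\Psi(\delta)$. Lemma 4.4 for $p=2$ and Lemma 4.5 for $p\ge3$ then give $\chi_*\lesssim\Psi(\delta)^\gamma+\delta\lesssim\Psi(\delta)^\gamma$. For polynomial or analytic data, use Lemmas 4.3(c), 4.4, and 4.5. ∎

Two observations help to place this result.

- The proof uses the algorithm only through Definition 4.1. It therefore applies to any method with properties (D1)–(D3). An example is the unconstrained relaxed Armijo method with bounded, uniformly positive definite scaling matrices, which is Algorithm 1 with one constant inactive constraint.
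- Property (D1) gives $\liminf_k\chi_k\le A\delta$, and $\chi_k$ is computable. Keeping the iterate with the smallest $\chi_k$ thus eventually yields a residual of order $\delta$. The next section shows that the last iterate can be worse by an unbounded factor, even for cubic polynomials in two variables.

## 5 Worst-Case Examples

Throughout this section $n\ge2$, the algorithm parameters are arbitrary but fixed, and

$$
\mathcal X=[-5,5]^n,\qquad t:=\delta\sqrt{1-\eta_\phi}.
$$

Call $f$ *normalized* if $\|f\|_{\mathcal C^p}\le1-\eta_\phi$ on $\mathcal X$. A *$t$-chain* for $f$ is a finite sequence in $\mathcal X$ with $\|x_{k+1}-x_k+\nabla f(x_k)\|\le t$ at every step. We first show that closed chains give runs of the algorithm.

**Lemma 5.1.** *Let $f$ be normalized, and suppose that a closed $t$-chain passes through a point $x^\circ$ with $\|\nabla f(x^\circ)\|>t$. Take $\bar f_0=f$, $q=1$, and $\bar c_I\equiv-1$. Then there are an oracle and a periodic run of Algorithm 1, satisfying Assumptions 2.1 and 4.1 with $L=\kappa=1$, such that $\limsup_kR_k\ge\|\nabla f(x^\circ)\|$.*

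*Proof.* A shortest closed chain through $x^\circ$ visits at least two points and repeats none before it closes. Set $g_0(x_k):=x_k-x_{k+1}$ at these points, and let all other evaluations be exact. Start on the chain with $s_0=1$, and let each $W_k$ be the identity.

Then $s_k=1$, $c_k=0$, $v_k=0$, and $d_k=(-g_0(x_k),0)\ne0$. Moreover, $\tau_k$ is constant, $\alpha_k^{\max}=1$, and $\Delta m_k=\tau_k\|g_0(x_k)\|^2$. With $g=g_0(x_k)$,

$$
f(x_k-g)-f(x_k)\le-\|g\|^2+t\|g\|+\tfrac12(1-\eta_\phi)\|g\|^2\le-\eta_\phi\|g\|^2+\tfrac12\delta^2 .
$$

So the unit step satisfies (3), and the run follows the chain forever. Finally, $R_k\ge\|\nabla f(x_k)\|$. ∎

Our chains climb along a nearly critical curve and then descend along a segment.

**Lemma 5.2.** *Let $f$ be normalized.*

*(a) Any two points of a connected subset of $\mathcal X$ on which $\|\nabla f\|\le t/2$ are joined by a $t$-chain.*

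*(b) Let $[a,b]\subset\mathcal X$ be a segment with $b-a$ a positive multiple of $e_1$. Suppose that $\partial_1f$ vanishes at its endpoints and is positive between them, and that $\|\nabla f-(\partial_1f)e_1\|\le t/2$ on it. Then each interior point of the segment lies on a $t$-chain from $b$ to $a$.*

*Proof.* (a) The points can be joined within the set by steps of length at most $t/2$.

(b) The map $x\mapsto x-\partial_1f(x)e_1$ is continuous and monotone on the segment. It fixes the endpoints and moves every other point toward $a$. Each interior point therefore has a forward orbit tending to $a$ and a backward orbit tending to $b$. Truncate these orbits within $t/2$ of the endpoints, prepend $b$, and replace the last point by $a$. ∎

The next construction provides the climb. It combines Whitney's idea [15] with Osgood's device [9] of opening gaps in a space-filling curve. The widths of the gaps produce the three regimes of $\Psi$.

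**Lemma 5.3.** *For all small $t$, there are a number $h\asymp\Psi(t)$, a function $u$ with $\|u\|_{\mathcal C^p}\lesssim1$, and a polygonal curve $\Gamma\subset[-1,2]^n$ on which $\|\nabla u\|\le t$. The part of $\Gamma$ with $x^{(2)}\ge1$ consists of two segments parallel to $e_2$ that end at $x^{(2)}=2$. They lie in the hyperplanes $x^{(1)}=\pm1$, and on them $\nabla u=0$ and $u=\pm h/2$, respectively.*

*Proof.* Let $j\ge1$ and $N:=3^{nj}$. Peano's ordering (see [8]) lists $\{0,\dots,3^j-1\}^n$ from $0$ to $(3^j-1)e$ with two properties: consecutive points differ by some $\pm e_i$, and each aligned block of side $3^l$ occupies $3^{nl}$ consecutive positions.

Let $l(i)$ be the exponent of the largest power of $3$ dividing $i$. Define grid coordinates by

$$
\xi_0:=-\tfrac12,\qquad \xi_i-\xi_{i-1}:=r\,3^{l(i)n/p}\quad(1\le i<3^j),
$$

where $r$ is chosen so that the last coordinate is $\frac12$. Explicitly,

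$$
\frac1r=2\cdot3^{j-1}\sum_{l=0}^{j-1}3^{-l(1-n/p)} .
$$

Set $h:=Nr^p$. There are three cases.

- If $p>n$, then $r\asymp3^{-j}$ and $h\asymp r^{p-n}$.
- If $p=n$, then $r\asymp3^{-j}/j$ and $h\asymp j^{-n}$.
- If $p<n$, then $r\asymp3^{-jn/p}$ and $h\asymp1$.

In every case, $h\asymp\Psi(r^{p-1})$.

Replace each integer coordinate $i$ by $\xi_i$. The ordering then gives vertices $X_0,\dots,X_{N-1}$ in $[-\frac12,\frac12]^n$. If $3^{nl}\le|a-a'|<3^{n(l+1)}$, then $X_a$ and $X_{a'}$ come from different blocks of side $3^l$, so they are separated by a gap of width at least $r3^{ln/p}$. Hence

$$
|a-a'|\,r^p\le3^n\|X_a-X_{a'}\|^p. \tag{13}
$$

Let $\Gamma_a:=[X_{a-1},X_a]$ for $1\le a<N$. Let $\Gamma_0$ run from $X_0$ in direction $-e_1$ to $x^{(1)}=-1$, and then in direction $e_2$ to $x^{(2)}=2$. Let $\Gamma_N$ run from $X_{N-1}$ in direction $e_1$ to $x^{(1)}=1$, and then likewise to $x^{(2)}=2$. Put $\Gamma:=\bigcup_a\Gamma_a$. Let $E$ be $\Gamma$ with the open balls of radius $r/4$ about the vertices $X_a$ removed, and define $u:=(a-N/2)r^p$ on $E\cap\Gamma_a$.

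We claim that

$$
|u(x)-u(x')|\lesssim\|x-x'\|^p\quad\text{for all }x,x'\in E. \tag{14}
$$

Points of $E$ on different pieces are at least $r/4$ apart. The distance between two edges of a product grid is attained at their vertices, as one sees coordinate by coordinate. So (13) proves (14) for two grid edges. A point on the first leg of $\Gamma_0$ or $\Gamma_N$ is at least as far from every point of $[-\frac12,\frac12]^n$ as the vertex where that leg starts, so the same argument applies to such a leg and a grid edge. All remaining pairs on different pieces are at least $\frac12$ apart, and $h\lesssim1$. This proves (14).

By Whitney's extension theorem [12, Chapter VI], a bounded function on a closed set that satisfies (14) has an extension to $\mathbb R^n$ with $\|u\|_{\mathcal C^p}\lesssim1$ whose derivatives of orders $1,\dots,p-1$ vanish on that set. Every point of $\Gamma$ is within $r$ of $E$, so $\|\nabla u\|\le Cr^{p-1}$ on $\Gamma$. Take the least $j$ for which $Cr^{p-1}\le t$. Consecutive values of $r$ are comparable, so $r^{p-1}\asymp t$ and $h\asymp\Psi(t)$. ∎

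Since $u(\Gamma)\supseteq[-h/2,h/2]$, this lemma shows that Theorem 1 is sharp. To close the cycle, we add a steep descent from the top of the climb to its foot.

**Theorem 3.** *Let $n\ge2$ and $p\ge2$. For every sufficiently small $\delta$, there are a problem, an oracle, and a periodic run of Algorithm 1, satisfying Assumptions 2.1 and 4.1 with $L=\kappa=1$, such that*

$$
\limsup_{k\to\infty}R_k\gtrsim\Psi(\delta)^\gamma .
$$

*Only the objective gradient is noisy. In addition:*

*(a) If $p<n$, one problem serves for all small $\delta$.*

*(b) There are such runs with a cubic polynomial objective and $\limsup_kR_k\gtrsim\delta^{2/3}$.*

*(c) For each integer $m\ge2$, there is one polynomial problem that has such runs for all small $\delta$, with $\limsup_kR_k\ge C_m^{-1}\delta^{2m/(3m-1)}$.*

*Proof.* Take $h$, $u$, and $\Gamma$ from Lemma 5.3. Let $\varsigma$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put $p':=\min\{p,3\}$, and define $\ell\lesssim1$ by $4\ell^{p'}=h$. Let $\psi(\xi):=3\xi-\xi^3$, except that for $p=2$ we extend $\psi$ by constants outside $[-1,1]$. Define

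$$
w(x):=x^{(1)}\big(\ell+\varsigma(x^{(2)}-2)\big),\qquad K(x):=\ell^{p'}\psi\big(w(x)/\ell\big).
$$

For $p\ge3$, one has $K=3\ell^2w-w^3$. For $p=2$, one has $\nabla K=\ell\,\psi'(w/\ell)\nabla w$, with $\psi'$ bounded and Lipschitz. In both cases $\|K\|_{\mathcal C^p}\lesssim1$ on $\mathcal X$. Where $w=\pm\ell$, one has $\nabla K=0$ and $K=\pm h/2$. For a small constant $a_0\in(0,\frac12]$, the function

$$
f:=a_0\big[(1-\varsigma(x^{(2)}))\,u+\varsigma(x^{(2)})\,K\big] \tag{15}
$$

is normalized.

On the two end segments of $\Gamma$, one has $w=\pm\ell$, so $u=K$ and $\nabla u=\nabla K=0$. Hence $\nabla f=0$ there. It follows that $\|\nabla f\|\le t/2$ on the connected set

$$
\Gamma\cup\{x\in\mathcal X:\ 2\le x^{(2)}\le4,\ w(x)=\pm\ell\}.
$$

This set contains the points $x^\pm:=4e_2\pm\frac{\ell}{1+\ell}e_1$. Lemma 5.2(a) gives a chain from $x^-$ to $x^+$. Lemma 5.2(b) gives a chain back through $x^\circ:=4e_2$, where

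$$
\|\nabla f(x^\circ)\|=3a_0\ell^{p'-1}(1+\ell)\asymp h^\gamma\asymp\Psi(\delta)^\gamma .
$$

This exceeds $t$ for small $\delta$, so Lemma 5.1 proves the main claim.

(a) Let $f_i$ be the functions (15) for a sequence $t_i\to0$. By the Arzelà–Ascoli theorem, a subsequence converges in $C^1(\mathcal X)$ to a normalized $f$. Since $p<n$, one has $\|\nabla f(x^\circ)\|\gtrsim1$. For any $t>0$, a closed $t_i$-chain for $f_i$ is a closed $t$-chain for $f$ when $i$ is far enough along the subsequence. Apply Lemma 5.1.

(b) and (c) For $m\ge1$ and $\lambda,b\in(0,1]$, let

$$
f(x):=a_0\big(3\lambda^2(x^{(2)})^{2m}x^{(1)}-(x^{(1)})^3\big),
$$

where $a_0=a_0(m)$ makes $f$ normalized. Work in the plane of the first two coordinates, in the region $0\le x^{(2)}\le b$, $|x^{(1)}|\le\lambda(x^{(2)})^m$. There, $|\partial_2f|\le6a_0m\lambda^3b^{3m-1}$. We choose the parameters so that this bound equals $t/2$.

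The two curved sides of the region meet at the origin, and $\partial_1f=0$ on them. Apply Lemma 5.2(a) to these sides and Lemma 5.2(b) to the side $x^{(2)}=b$. This gives a closed chain through $be_2$, where $\|\nabla f\|=3a_0\lambda^2b^{2m}$. For (b), take $m=b=1$ and $\lambda\asymp\delta^{1/3}$. For (c), take $\lambda=1$ and $b$ proportional to $\delta^{1/(3m-1)}$. Lemma 5.1 completes the proof. ∎

Part (c) shows that no exponent larger than $2/3$ is valid for all analytic problems, even if the constant may depend on the problem.

## 6 Conclusion and Future Work

We have determined the worst-case asymptotic accuracy of the last iterate of a noisy interior-point algorithm. Under the standard assumption of Lipschitz gradients, the residual need not vanish with the noise when there are three or more variables. With more derivatives than variables, it vanishes at a rate given by the two-thirds power of the measure of the nearly critical values. A practical consequence is that such an algorithm should retain its best iterate, since running it longer can lose accuracy that it has already attained.

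Two questions remain open. The first is the sharp dependence on the barrier parameter, which should connect the exponent $2/3$ of Theorem 2 with the exponent $1/2$ of Appendix B. The second is whether the exponential dependence on $n$ of the constant in Lemma 4.5 is necessary.

## References

1. S. M. Bates. Toward a precise smoothness hypothesis in Sard's theorem. *Proc. Amer. Math. Soc.* 117, 1993.
2. A. S. Berahas, R. H. Byrd, and J. Nocedal. Derivative-free optimization of noisy functions via quasi-Newton methods. *SIAM J. Optim.* 29, 2019.
3. J. Bolte, T. Le, É. Moulines, and E. Pauwels. Inexact subgradient methods for semialgebraic functions. arXiv:2404.19517, 2024.
4. F. E. Curtis, S. Dezfulian, and A. Wächter. An interior-point algorithm for continuous nonlinearly constrained optimization with noisy function and derivative evaluations. arXiv:2502.11302, 2025.
5. F. E. Curtis, O. Schenk, and A. Wächter. An interior-point algorithm for large-scale nonlinear optimization with inexact step computations. *SIAM J. Sci. Comput.* 32, 2010.
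6. S. Dezfulian and A. Wächter. On the convergence of interior-point methods for bound-constrained nonlinear optimization problems with noise. arXiv:2405.11400, 2024.
7. M. Hurley. Chain recurrence, semiflows, and gradients. *J. Dynam. Differential Equations* 7, 1995.
8. S. C. Milne. Peano curves and smoothness of functions. *Adv. Math.* 35, 1980.
9. W. F. Osgood. A Jordan curve of positive area. *Trans. Amer. Math. Soc.* 4, 1903.
10. F. Oztoprak and R. Byrd. A noise tolerant SQP algorithm for inequality constrained optimization. arXiv:2604.14368, 2026.
11. F. Oztoprak, R. Byrd, and J. Nocedal. Constrained optimization in the presence of noise. *SIAM J. Optim.* 33, 2023.
12. E. M. Stein. *Singular Integrals and Differentiability Properties of Functions.* Princeton University Press, 1970.
13. S. Sun and J. Nocedal. A trust region method for noisy unconstrained optimization. *Math. Program.* 202, 2023.
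14. V. B. Tadić and A. Doucet. Asymptotic bias of stochastic gradient search. *Ann. Appl. Probab.* 27, 2017.
15. H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.* 1, 1935.
16. Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.* 264, 1983.
17. Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis.* Lecture Notes in Mathematics 1834, Springer, 2004.

## Appendix A: Biased Stochastic Gradient Search

The improved exponent also holds with vanishing step sizes, which is the setting of [14]. The following statement applies to each sample path.

**Corollary A.1.** *Let $F\in\mathcal C^p(\mathcal X)$, and let $x_{k+1}=x_k-\alpha_k(\nabla F(x_k)+b_k+\xi_k)$ remain in $\mathcal X$. Suppose that $0<\alpha_k\to0$, $\sum_k\alpha_k=\infty$, $\limsup_k\|b_k\|\le\delta$, and*

$$
\lim_{k\to\infty}\max\Big\{\Big\|\sum_{i=k}^l\alpha_i\xi_i\Big\|:\ \sum_{i=k}^l\alpha_i\le1\Big\}=0 .
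$$

*Then $\limsup_k\|\nabla F(x_k)\|\lesssim\Psi(\delta)^\gamma$. For a fixed analytic $F$, this limit superior is $o(\delta^{2/3})$.*

*Proof.* Let $L\ge1$ be a Lipschitz constant of $\nabla F$. Divide the late iterations into consecutive blocks with total step size $T\in[\frac1{8L},\frac1{4L}]$. Consider a late block that starts at $x$ and ends at $x'$. Let $G:=\|\nabla F(x)\|$, and let $D$ be the largest distance from $x$ within the block.

The accumulated errors over any initial part of the block have norm at most $2\delta T$. Hence $D\le T(G+LD+2\delta)$, so $LD\le(G+2\delta)/3$. Therefore $x'=x-T(\nabla F(x)+\varepsilon)$ with $\|\varepsilon\|\le G/3+3\delta$, and

$$
F(x')\le F(x)-\tfrac T2G^2+\tfrac T2\|\varepsilon\|^2\le F(x)-\tfrac{7T}{18}G^2+9T\delta^2 .
$$

The starting points of the blocks thus form a $\delta$-descent sequence with $\phi=F$, $\chi=G+\delta$, and $\Omega=\mathcal X$. Gradients within a block have norm at most $G+LD\le2\chi$. The proof of Theorem 2 now applies. ∎

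## Appendix B: Bound Constraints Without a Barrier

Let $\mathcal P$ be the projection onto an axis-parallel cube $\mathcal B\subset\mathbb R^n$ with $n\ge2$. Consider $x_{k+1}=\mathcal P(x_k-g(x_k))$, where $\|f\|_{\mathcal C^p}\le1$ and $\|g-\nabla f\|\le\delta$ on $\mathcal B$. Define the residual $R_k':=\|x_k-\mathcal P(x_k-\nabla f(x_k))\|$.

**Theorem 4.** *One has $\limsup_kR_k'\lesssim\Psi(\delta)^{1/2}$, and $\limsup_kR_k'\lesssim\delta^{1/2}$ if $f$ is quadratic. On suitable fixed cubes, both orders are attained for all small $\delta$.*

*Proof.* Write $x=x_k$, $x^+=\mathcal P(x-\nabla f(x))$, and $\chi^2:=\nabla f(x)^T(x-x^+)\ge\|x-x^+\|^2$. Let $m(z):=\nabla f(x)^T(z-x)+\frac12\|z-x\|^2$. The point $x_{k+1}$ minimizes the noisy version of $m$ over $\mathcal B$, and $\|x_{k+1}-x^+\|\le\delta$. Hence

$$
f(x_{k+1})-f(x)\le m(x_{k+1})\le m(x^+)+\delta^2\le-\tfrac12\chi^2+\delta^2. \tag{16}
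$$

If $f$ increases in this step, then $\chi^2\le2\delta^2$, so $|f(x)-f(x^+)|\le3\delta^2$. Moreover, the restriction of $f$ to the smallest face containing $x^+$ has gradient norm at most $2\chi$ at $x^+$.

As in Lemma 4.4, the limiting oscillation of $f(x_k)$ is therefore at most the sum of $V(3\delta)$ over the restrictions of $f$ to the faces of $\mathcal B$. This sum is $\lesssim\Psi(\delta)$ by Lemma 4.3(b) and Theorem 1. For quadratic $f$, it is $\lesssim\delta$ by Lemma 4.2. Now (16) gives the upper bounds.

For the lower bounds, it suffices to find a closed walk of steps that the noise permits, since a shortest such walk defines an oracle as in Lemma 5.1. A step of length at most $\delta/2$ is permitted wherever $\|\nabla f\|\le\delta/2$. It is also permitted within the face on which $x^{(1)}$ is minimal, provided that $\partial_1f\ge0$ and the rest of the gradient has norm at most $\delta/2$.

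Take $\mathcal B=[-1,5]^n$. Use (15) with $t=\delta$, $\ell:=h^{1/2}$, and

$$
w:=\tfrac12(x^{(1)}+1)\big(\ell+\varsigma(x^{(2)}-2)\big),\qquad K:=h/2-(w-\ell)^2 .
$$

On the face $x^{(1)}=-1$, one has $K=-h/2$, and $\nabla K$ is a nonnegative multiple of $e_1$. Where $w=\ell$, one has $K=h/2$ and $\nabla K=0$. The walk can therefore go from $4e_2-e_1$ along the face to $\Gamma$, along $\Gamma$, and then along $\{w=\ell\}$ to the line $4e_2+\mathbb Re_1$.

On this line, $f$ is a concave quadratic with its maximum at $w=\ell$. Exact steps multiply the distance from the maximizer by a fixed factor greater than one until they reach the face. After a suitable small initial step, they pass through the point with $w=\ell/2$, where the residual is $\asymp\ell\asymp\Psi(\delta)^{1/2}$. This closes the walk.

For the quadratic case, take $\mathcal B=[0,1]^n$, $\ell=\delta^{1/2}$, and $f=-\frac14(x^{(1)}-\ell x^{(2)})^2$. The walk goes from the origin along the critical line $x^{(1)}=\ell x^{(2)}$ to $x^{(2)}=1$. It then descends as above through $x^{(1)}=\ell/2$, where the residual is $\ell/4$. It returns to the origin along the face $x^{(1)}=0$, on which $\partial_1f\ge0$ and $|\partial_2f|\le\delta/2$. ∎
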